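\documentclass{article}

\usepackage[letterpaper, margin=1.2truein]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\sargmax}{\argmax^\eps}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of stability for the inflated argmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soloff, Barber and Willett proved that any classifier becomes stable if its scores are bagged and then passed through the inflated argmax. The difficult step is to show that two score vectors at distance less than $\eps$ always select a common label. The original argument computes a projection, derives an implicit threshold for selection, and then proves a technical inequality to compare two such thresholds. We replace all of this with a construction that names a common label and can be checked in a few lines from the definition. Together with a brief version of the known covariance argument for bagging, this gives a self-contained proof of the stability theorem with its exact constant. The same construction covers the inflated top-$k$ and the inflated full ranking.
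\end{abstract}

\section{Introduction}

A learning procedure is \emph{stable} when deleting a training point rarely makes much difference to what it reports \citep{bousquet2002}. This is hard to arrange for a classifier that reports one label, because the slightest change in the scores can reverse a near tie. \citet{sbw-argmax} addressed the problem by reporting a set of labels, the \emph{inflated argmax} of the bagged scores. Their main theorem bounds the fraction of training points whose deletion produces a set disjoint from the original one, for every base algorithm and every data set.

In this paper, we give a short proof of that theorem. The whole argument consists of the two proofs in Appendix~\ref{sec:proofs} and one line that joins them. The only result it quotes is Bessel's inequality.

\subsection{Problem setting}

We keep the notation of \citet{sbw-argmax}. A data set $\cd=\big((X_i,Y_i)\big)_{i\in[n]}$ has features in $\cx$ and labels in $[L]=\{1,\dots,L\}$. Deleting its $i$th point leaves $\cd^{\setminus i}$. A learning algorithm $\ca$ turns a data set of any size into a function $\ca(\cd):\cx\to\Delta_{L-1}$, whose values are probability vectors in $\R^L$. A selection rule $s$ turns a probability vector into a subset of $[L]$. The two stages together form the classifier $\cc=s\circ\ca$, given by $\cc(\cd,x)=s(\ca(\cd)(x))$.

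We write $\|\cdot\|$ for the Euclidean norm, $\be_j$ for the $j$th standard basis vector, and $v\wedge w$ for the coordinatewise minimum of $v$ and $w$.

\subsection{Overview of main results}

The selection rule that we study is the following.

\begin{definition}[Inflated argmax; \citealp{sbw-argmax}]\label{def:inflated}
For $\eps>0$ and $j\in[L]$, let
\[
R_j^\eps=\big\{y\in\R^L: y_j\ge y_\ell+\eps/\sqrt2\ \text{ for all }\ell\ne j\big\}.
\]
The inflated argmax of $w\in\R^L$ is $\sargmax(w)=\{j\in[L]:\dist(w,R_j^\eps)<\eps\}$.
\end{definition}

The main difficulty is to prove that $\sargmax(v)$ and $\sargmax(w)$ intersect whenever $\|v-w\|<\eps$. Our contribution is to do so without determining either set. To certify that $j\in\sargmax(w)$, it is enough to exhibit one point of $R_j^\eps$ near $w$, and this need not be the nearest point. We write down a label $j$ and two such points, one for $v$ and one for $w$.

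\section{Framework: from scores to sets of labels}

Both definitions in this section come from \citet{sbw-argmax}. The first describes the guarantee to be proved.

\begin{definition}[Selection stability]\label{def:stability}
A classifier $\cc$ has selection stability $\delta$ at sample size $n$ if every data set $\cd$ of size $n$ and every $x\in\cx$ satisfy
\[
\frac1n\sum_{i=1}^n\mathbf 1\big\{\cc(\cd,x)\cap\cc(\cd^{\setminus i},x)=\varnothing\big\}\le\delta.
\]
\end{definition}

The second describes what is needed from the selection rule.

\begin{definition}[$\eps$-compatibility]
A selection rule $s$ is $\eps$-compatible if $s(v)$ and $s(w)$ intersect for all $v,w\in\Delta_{L-1}$ with $\|v-w\|<\eps$.
\end{definition}

Such a rule satisfies
\begin{equation}\label{eqn:markov}
\mathbf 1\{s(v)\cap s(w)=\varnothing\}\le\eps^{-2}\|v-w\|^2,
\end{equation}
so it converts a mean-square bound on the change in the scores into selection stability.

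\section{Main results: assumption-free stable classification}

Let $\widetilde\ca_m$ be the bagged version of $\ca$ with bags of size $m$, defined in Section~\ref{sec:bagging}. Throughout, $n\ge2$ and $m\ge1$, and for subbagging $m<n$, so that the bound below is defined. Our goal is the following result.

\begin{theorem}[{\citealp[Theorem~6]{sbw-argmax}}]\label{thm:main}
For every learning algorithm $\ca$ and every $\eps>0$, the classifier $\sargmax\circ\widetilde\ca_m$ has selection stability
\[
\delta=\eps^{-2}\cdot\frac{1-1/L}{n-1}\cdot\frac{p_{n,m}}{1-p_{n,m}}
\]
at sample size $n$. Here $p_{n,m}=1-(1-\frac1n)^m$ for bootstrapping and $p_{n,m}=\frac mn$ for subbagging.
\end{theorem}

Like the original proof, ours treats the learning stage and the selection stage separately. We state the result for each stage below and prove both in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:extensions} covers infinitely many labels, randomized algorithms and finitely many bags.

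\subsection{Bagging the scores}\label{sec:bagging}

A \emph{bag} is a sequence $r=(i_1,\dots,i_m)$ drawn uniformly from $[n]$, either with replacement (bootstrapping; \citealp{breiman1996}) or without replacement (subbagging; \citealp{andonova2002}). In both cases $\Pr\{i\in r\}=p_{n,m}$. Writing $\cd^r=\big((X_{i_k},Y_{i_k})\big)_{k\in[m]}$, the bagged algorithm is
\[
\widetilde\ca_m(\cd)(x)=\E_r\big[\ca(\cd^r)(x)\big].
\]

\begin{theorem}[\citealp{sbw-resampling}]\label{thm:bagging}
Fix $\ca$, a data set $\cd$ of size $n$, and $x\in\cx$. The scores $\mu=\widetilde\ca_m(\cd)(x)$ and $\mu^{\setminus i}=\widetilde\ca_m(\cd^{\setminus i})(x)$ satisfy
\[
\frac1n\sum_{i=1}^n\|\mu-\mu^{\setminus i}\|^2\le\frac{1-1/L}{n-1}\cdot\frac{p_{n,m}}{1-p_{n,m}}.
\]
\end{theorem}

Up to scaling, the leave-one-out changes in a score are the coefficients of one random variable along $n$ orthogonal directions. Their sum of squares is therefore controlled by its variance.

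\subsection{A common label for the inflated argmax}\label{sec:common}

The next theorem is the step for which our proof is new.

\begin{theorem}[{\citealp[Theorem~9]{sbw-argmax}}]\label{thm:compatible}
If $v,w\in\R^L$ and $\|v-w\|<\eps$, then $\sargmax(v)\cap\sargmax(w)\ne\varnothing$.
\end{theorem}

For intuition, suppose first that $v$ and $w$ are both at distance less than $\eps/\sqrt2$ from $z=v\wedge w$. Let $j$ index a largest entry of $z$. From either vector we can reach $R_j^\eps$ by descending to $z$ and then raising entry $j$ by $\eps/\sqrt2$. These two moves have nonpositive inner product, so the total displacement is less than $\eps$, and $j$ is a common label.

Since $\|v-z\|^2+\|w-z\|^2=\|v-w\|^2<\eps^2$, at most one of the two vectors, say $v$, can be too far from $z$ for this to work. In that case we stop its descent just short of distance $\eps/\sqrt2$, and let $j$ index a largest entry of the point reached. The other vector has a correspondingly shorter descent, which leaves it room to raise entry $j$ by more. The proof in Appendix~\ref{sec:proof-compatible} handles both cases with one formula.

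\paragraph{Proof of Theorem~\ref{thm:main}.}
By Theorem~\ref{thm:compatible}, inequality~\eqref{eqn:markov} holds for $s=\sargmax$. Apply it to $\mu$ and $\mu^{\setminus i}$, average over $i$, and use Theorem~\ref{thm:bagging}.\qed

\section{Discussion}

\paragraph{Related work.}
The simplest earlier proof of Theorem~\ref{thm:compatible} that we know is the original one, in Appendix~A of \citet{sbw-argmax}. It finds the projection onto $R_j^\eps$ from the Karush--Kuhn--Tucker conditions (their Lemma~16). It then describes $\sargmax(w)$ by a threshold, defined through the root of a piecewise quadratic equation (their Theorem~13). Finally, it bounds the distance between vectors with disjoint selections, using an inequality in four vectors and two scalars (their Lemma~14). Our proof has no projection, threshold or auxiliary inequality of this kind. We do borrow the move of raising a largest entry by $\eps/\sqrt2$, which their Proposition~10 uses to show that the inflated argmax contains the argmax.

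Theorem~\ref{thm:bagging} is the simplex case of a Hilbert space bound of \citet{sbw-resampling}, which extends the scalar result of \citet{sbw-bagging}. \citet{barber2026} recover the scalar bound from a general theory of ensembling, through the norm of the covariance matrix of the inclusion indicators. We use the same covariance calculation as these papers and claim no new idea for this stage. We only phrase it through Bessel's inequality, by the familiar device of making equiangular obtuse vectors orthogonal in one more dimension.

The inflated argmax has since been applied to model selection \citep{adrian2025} and evaluated empirically \citep{edelhertz2026}. \citet{liang2025} extend it, along with its compatibility property, to top-$k$ selection and full rankings. Appendix~\ref{sec:ranking} recovers both of their compatibility results from our construction.

\paragraph{Overview and limitations.}
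We have proved Theorem~\ref{thm:main} in its original generality, working directly from Definition~\ref{def:inflated}. Our argument finds one common label and says nothing about how to list all the selected labels. For that computational task, the threshold formula of \citet[Proposition~11]{sbw-argmax} remains the appropriate tool.

\appendix

\section{Proofs for the two stages}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:compatible}}\label{sec:proof-compatible}

Let $a=\eps/\sqrt2$ and $z=v\wedge w$, and write $v=z+g$ and $w=z+h$. The vectors $g$ and $h$ are nonnegative with disjoint supports, so $\|g\|^2+\|h\|^2=\|v-w\|^2<\eps^2=2a^2$. By symmetry we may assume $\|h\|<a$. We can then choose $b>\max\{a,\|g\|\}$ with $b^2+\|h\|^2<\eps^2$. Let $j$ index a largest entry of
\begin{equation}\label{eqn:u}
u=v-\tfrac ab\,g=z+\tfrac{b-a}{b}\,g,
\end{equation}
and define
\[
v'=u+a\,\be_j,\qquad w'=z+b\,\be_j.
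\]
Clearly $v'\in R_j^\eps$. Also $w'\in R_j^\eps$: the entries of $g$ lie in $[0,b]$, so for every $\ell\ne j$,
\begin{equation}\label{eqn:margin}
z_j+b\ \ge\ u_j+a\ \ge\ u_\ell+a\ \ge\ z_\ell+a.
\end{equation}
Finally, since $g_j,h_j\ge0$,
\begin{equation}\label{eqn:distance}
\begin{aligned}
\|v-v'\|^2&=\|\tfrac ab\,g-a\,\be_j\|^2\le\tfrac{a^2}{b^2}\|g\|^2+a^2<\eps^2,\\
\|w-w'\|^2&=\|h-b\,\be_j\|^2\le\|h\|^2+b^2<\eps^2.
\end{aligned}
\end{equation}
Hence $j\in\sargmax(v)\cap\sargmax(w)$.\qed

\subsection{Proof of Theorem~\ref{thm:bagging}}\label{sec:proof-bagging}

Write $p=p_{n,m}$ and $W=\ca(\cd^r)(x)$, so that $\mu=\E W$. A bag conditioned to avoid $i$ is distributed as a bag drawn from $[n]\setminus\{i\}$, so $\mu^{\setminus i}=\E[W\mid i\notin r]$.

The centered indicators $J_i=\mathbf 1\{i\notin r\}-(1-p)$ have variance $p(1-p)$ and a common pairwise covariance $-q$, where
\[
0\le q\le\frac{p(1-p)}{n-1}.
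\]
The lower bound holds because $\Pr\{k\notin r\mid i\notin r\}=1-p_{n-1,m}\le1-p$ for $k\ne i$, and the upper bound holds because $\E(\sum_iJ_i)^2\ge0$.

Let $\sigma$ be an independent uniform sign. The variables $J_i+\sqrt q\,\sigma$ are then orthogonal in $L^2$, with squared norm $p(1-p)+q\le\frac n{n-1}\,p(1-p)$. For each label $\ell$,
\[
\E\big[(W_\ell-\mu_\ell)(J_i+\sqrt q\,\sigma)\big]=\E\big[(W_\ell-\mu_\ell)\mathbf 1\{i\notin r\}\big]=(1-p)(\mu_\ell^{\setminus i}-\mu_\ell).
\]
Bessel's inequality therefore gives
\[
(1-p)^2\sum_{i=1}^n(\mu^{\setminus i}_\ell-\mu_\ell)^2\le\frac n{n-1}\,p(1-p)\Var(W_\ell).
\]
To finish, sum over $\ell$ and use the fact that $W$ and $\mu$ are probability vectors:
\begin{equation}\label{eqn:variance}
\sum_\ell\Var(W_\ell)=\E\|W\|^2-\|\mu\|^2\le1-1/L.
\end{equation}
Dividing by $n(1-p)^2$ gives the claim.\qed

\section{Extensions of the stability guarantee}\label{sec:extensions}

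\citet{sbw-argmax} also give their guarantee in three further settings. The proofs above cover each of them.

\paragraph{Countably many labels.}
When $L=\infty$, we take distances in $\ell^2$ and read $1/L$ as $0$. The only new point to check is that the vector $u$ in~\eqref{eqn:u} has a largest entry. For probability vectors $v$ and $w$ we have $0\le u_\ell\le v_\ell\to0$, so it does.

\paragraph{Randomized algorithms.}
For a randomized classifier, the indicator in Definition~\ref{def:stability} is replaced by the probability of the same event. Suppose $\ca$ uses an independent seed $\xi$. If bagging averages over the seed as well as the bag, then Appendix~\ref{sec:proof-bagging} applies unchanged to $W=\ca(\cd^r;\xi)(x)$. If instead all fits share one seed, we apply Theorem~\ref{thm:main} for each value of $\xi$ and take expectations.

\paragraph{Finitely many bags.}
Here a variance calculation gives the bound of \citet[Appendix~C]{sbw-argmax}, with $4$ in place of their constant $16e^2$.

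\begin{theorem}
If the expectation defining $\widetilde\ca_m$ is replaced by an average over $B$ independent bags, then $\sargmax\circ\widetilde\ca_m$ has selection stability
\[
\delta=\eps^{-2}(1-1/L)\left(\frac1{n-1}\cdot\frac{p_{n,m}}{1-p_{n,m}}+\frac4B\right).
\]
This holds for any dependence between the runs on $\cd$ and on $\cd^{\setminus i}$.
\end{theorem}

\begin{proof}
Write the scores from the two runs as $\mu+N$ and $\mu^{\setminus i}+N_i$. The errors $N$ and $N_i$ have mean zero. By~\eqref{eqn:variance}, which holds for any random probability vector, $\E\|N\|^2$ and $\E\|N_i\|^2$ are at most $(1-1/L)/B$. Thus
\[
\E\|(\mu+N)-(\mu^{\setminus i}+N_i)\|^2=\|\mu-\mu^{\setminus i}\|^2+\E\|N-N_i\|^2\le\|\mu-\mu^{\setminus i}\|^2+\frac{4(1-1/L)}B.
\]
Take expectations in~\eqref{eqn:markov}, average over $i$, and apply Theorem~\ref{thm:bagging}.
\end{proof}

\section{Extension to ranking}\label{sec:ranking}

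Let $L$ be finite, let $k<L$, and write $y_{(k+1)}$ for the $(k+1)$st largest entry of $y$. \citet{liang2025} define the \emph{inflated top-$k$} of $w$ as the set of labels $j$ with $\dist(w,C_j^{\eps,k})<\eps$, where
\[
C_j^{\eps,k}=\big\{y\in\R^L:y_j\ge y_{(k+1)}+\eps/\sqrt2\big\}.
\]
They define the \emph{inflated full ranking} of $w$ as the set of permutations $\pi$ such that $1\in\sargmax\big((w_{\pi(t)},\dots,w_{\pi(L)})\big)$ for every $t\in[L]$. They prove that if $\|v-w\|<\eps$, then $v$ and $w$ share an inflated full ranking and at least $k$ labels of the inflated top-$k$. Sorting a single vector gives both conclusions.

\begin{prop}
Suppose $\|v-w\|<\eps$. Construct $u$ as in~\eqref{eqn:u}, and let $\pi$ be a permutation with $u_{\pi(1)}\ge\dots\ge u_{\pi(L)}$. Then $\pi$ belongs to the inflated full rankings of both $v$ and $w$. For every $k<L$, the labels $\pi(1),\dots,\pi(k)$ belong to the inflated top-$k$ of both $v$ and $w$.
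\end{prop}

\begin{proof}
Fix $t$, and define $v'$ and $w'$ as in Appendix~\ref{sec:proof-compatible}, but with $j=\pi(t)$. The bounds~\eqref{eqn:distance} hold for any $j$, and~\eqref{eqn:margin} holds whenever $u_\ell\le u_j$. So in each of $v'$ and $w'$, entry $j$ exceeds the entries $\pi(t+1),\dots,\pi(L)$ by at least $\eps/\sqrt2$. Deleting the coordinates $\pi(1),\dots,\pi(t-1)$ cannot increase the distances in~\eqref{eqn:distance}, which proves the first claim. If $t\le k$, then entry $j$ exceeds at least $L-k$ other entries by this margin. Hence $v',w'\in C_j^{\eps,k}$, which proves the second.
\end{proof}

\end{document}
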